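\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\title{Identifiability and convergence of the EM algorithm\\ for stochastic hybrid systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a switching diffusion with constant noise level, whose continuous part is observed on $[0,T]$ and whose hidden discrete part jumps at position-dependent rates. Fukasawa constructed an EM algorithm for an exponential family of such systems, leaving identifiability and the asymptotic theory open.
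First, for locally bounded Borel coefficients and under a minimality condition with an explicit test, we find all systems with no more states that give the same law of the observation. They differ by a position-dependent gauge transformation.
Then, for the exponential family under mixing and moment conditions, we identify the kernel of the Fisher information of a minimal system with the infinitesimal gauge transformations in the model. If this kernel is trivial and no other point of the compact parameter set is equivalent to the true one, then for large $T$ the EM algorithm, started at the best point of a sufficiently fine fixed grid, converges geometrically to the global maximum likelihood estimator. It is efficient after $O(\log T)$ iterations.
\end{abstract}

\section{Introduction}
Let $Z=(X,Y)$ be a stochastic hybrid system (SHS), where $X$ takes values in the standard basis $\{e_1,\dots,e_k\}$ of $\R^k$, $k\ge2$, and $Y$ in $\R^d$. Thus $X$ jumps from $e_i$ to $e_j$ at rate $q_{ji}(Y_t)$, and
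\[
\dd Y_t=\mu(X_t,Y_t)\dd t+\epsilon\,\dd W_t
\]
for a Brownian motion $W$. The columns of $Q=[q_{ij}]$ sum to zero, and we write $\mu_i=\mu(e_i,\cdot)$. The constant $\epsilon>0$ is known, and we rescale so that $\epsilon=1$. The problem is to estimate $(Q,\mu)$ from the path of $Y$ on $[0,T]$.

For bounded coefficients and continuous $Q$, Fukasawa~\cite{F} extended the filters of \cite{DZ,El} to this setting. His Theorem~6.1 gives the EM algorithm for an exponential family. The algorithm increases the likelihood, but it was not shown to recover the parameter. Section~5 of \cite{F} lists three open problems: an ergodicity condition, an identifiability condition, and the asymptotic variance of the maximum likelihood estimator (MLE).

The closest asymptotic results are the following. For coefficients not depending on $y$, Chigansky~\cite{Ch} proved asymptotic normality of the MLE when all rates are positive. He assumes identifiability and positivity of the Fisher information, to be checked in each model, and notes that convergence of the EM algorithm to the MLE is unclear. Cheng~\cite{C} recently proved local asymptotic normality with position-dependent rates. He assumes smooth coefficients, exponential ergodicity, and rates bounded above and away from zero, and his efficiency bounds assume that the information is nonsingular. He also treats discrete sampling, general smooth parametrizations and regime-dependent covariances, which we do not.

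In this article we decide when the identifiability and nonsingularity hypotheses hold, and we strengthen Fukasawa's theorem to a convergence and efficiency theorem. These hypotheses can fail even for two states with smooth distinct drifts and positive rates (Remark~\ref{ex}). For minimal systems we show that the only cause is a gauge transformation, which can mix two states only if the difference of their drifts is a gradient. Our main result, Theorem~\ref{main}, concerns the exponential family under conditions (A1) and (A2) below. It gives the exact asymptotic local rate of the EM algorithm, a necessary and sufficient condition for this rate to be geometric, and, under identifiability, convergence from a grid to the global MLE. The coefficients may be discontinuous and unbounded, and the rates may vanish on large sets. Corollary~\ref{final} verifies the conditions for two broad classes, one of which contains irreducible hidden Markov models with distinct drifts.

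For discrete-time hidden Markov models, equivalence is described by constant matrices \cite{G,IAK,VWD}. We borrow the invariant subspace method from that theory; here the subspaces move with $y$. That a drift can be a mixture of other drifts is known from Rogers and Pitman~\cite{RP}. Douc~\cite{D} reduced nonsingularity of the information of discrete-time models to a finite horizon condition.

Section~2 extends the filter of \cite{F} and estimates its memory. Section~3 classifies equivalent systems. Section~4 studies the likelihood as $T\to\infty$, and Section~5 the EM algorithm.

\section{A finite-dimensional filter}
All coefficients are locally bounded Borel functions, identified when they agree almost everywhere (a.e.). We use the construction of \cite{F}. Under $P^0_y$, $Y$ is a Brownian motion from $y$ and, given $Y$, $X$ is a Markov chain with rates $q_{ji}(Y_t)$. The law of the SHS has density process
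\[
\Lambda_t=\exp\Big\{\int_0^t\langle\mu(Z_s),\dd Y_s\rangle-\frac12\int_0^t|\mu(Z_s)|^2\dd s\Big\}.
\]
We only consider nonexplosive systems, meaning that $\Lambda$ is a martingale for every initial point. It suffices that $\langle y,\mu_i(y)\rangle\le C(1+|y|^2)$. Put $D_a=\mathrm{diag}(\mu_1^a,\dots,\mu_k^a)$ for $a=1,\dots,d$. The filtering equation is
\begin{equation}\label{zakai}
\dd M_{s,t}=Q(Y_t)M_{s,t}\dd t+\sum_aD_a(Y_t)M_{s,t}\dd Y^a_t,\qquad M_{s,s}=\Id .
\end{equation}
We write $M_t=M_{0,t}$ and $\one=(1,\dots,1)^\top$.

Our parametric model has finitely many \emph{channels} $c$, each leading from a state $i(c)$ to a state $j(c)\ne i(c)$:
\begin{equation}\label{family}
q^\theta_{ji}=\sum_{c:\,i(c)=i,\ j(c)=j}\varphi_c(\theta)q_c\quad(j\neq i),\qquad
\mu^\theta=\sum_l\psi_l(\theta)\mu^l .
\end{equation}
The finitely many functions $q_c\ge0$ and $\mu^l$ are known, and $\varphi_c>0$ and $\psi_l$ are $C^2$. The family of \cite{F} has at most one channel for each pair $(i,j)$. Every single SHS belongs to a family of this form.

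A \emph{history} $x$ on $[s,t]$ consists of an initial state, jump times $\tau_1<\dots<\tau_r$ and consecutive channels $c_1,\dots,c_r$. Write $r=r(x)$ and $\nu(\dd x)=\prod_{n\le r}q_{c_n}(Y_{\tau_n})\dd\tau_n$, with unit mass on each history without jumps. Let $S_{s,t}(x)$ be the vector formed by the numbers $N^c$ of jumps through each channel and by
\[
O^c=\int_s^tq_c(Y_u)\langle x_u,e_{i(c)}\rangle\dd u,\qquad
A^l=\int_s^t\langle\mu^l(x_u,Y_u),\dd Y_u\rangle,
\]
\[
B^{ll'}=\int_s^t\langle\mu^l,\mu^{l'}\rangle(x_u,Y_u)\dd u .
\]
Here $A^l$ is defined for all $x$ at once, as a sum of increments of the processes $\Xi^l_i=\int\langle\mu^l_i(Y),\dd Y\rangle$. The natural parameter paired with $(N^c,O^c,A^l,B^{ll'})$ is
\[
\eta(\theta)=\big(\log\varphi_c,\,-\varphi_c,\,\psi_l,\,-\tfrac12\psi_l\psi_{l'}\big)(\theta).
\]
For an arbitrary vector $\eta$ of this dimension, define
\[
M_{s,t}(\eta)_{ji}=\int_{\{x_s=e_i,\ x_t=e_j\}}e^{\langle\eta,S_{s,t}(x)\rangle}\nu(\dd x).
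\]
These matrices are nonnegative, have positive diagonals, and satisfy $M_{s,u}=M_{t,u}M_{s,t}$.

Fix a compact cube $\cK$ of values of $\eta$; constants $C$ may depend on it. With $[\,\cdot\,]_n$ the $1/3$-H\"older seminorm on $[n-1,n]$, set
\[
\zeta_n=1+\int_{n-1}^n\Big(\sum_cq_c+\sum_{l,i}|\mu_i^l|^2\Big)(Y_u)\dd u+\sum_{l,i}[\Xi^l_i]_n^3 .
\]

\begin{lem}\label{bound}
Let $s<n$ be integers, $t\in[s,n]$, $\zeta=\zeta_{s+1}+\dots+\zeta_n$, and $v$ a probability vector. Then $M_{s,t}$ is smooth in $\eta$, and $L=\langle\one,M_{s,t}v\rangle$ satisfies
\[
\|\log L\|_{C^0(\cK)}\le C\zeta,\qquad
\|\log L\|_{C^4(\cK)}+\|M_{s,t}v/L\|_{C^4(\cK)}\le C\zeta^4 .
\]
\end{lem}
{\it Proof:} Consider a unit interval containing $r$ jumps, on which the seminorms of the $\Xi^l_i$ are at most $b$. Its contribution to $|A^l|$ is at most $b(r+1)^{2/3}\le b^3+r+1$. Hence $|S|\le C(r(x)+\zeta)$. The histories with a given initial state and $r$ jumps have $\nu$-mass at most $\zeta^r/r!$. Therefore $\int e^{\langle\eta,S\rangle+|S|}\dd\nu\le e^{C\zeta}$, which also gives smoothness. The histories without jumps give $L\ge e^{-C\zeta}$.

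Under the probability $L^{-1}\langle v,x_s\rangle e^{\langle\eta,S\rangle}\nu(\dd x)$, the mean of $e^{|S|}$ is thus at most $e^{C\zeta}$. By Markov's inequality the mean of $|S|^4$ is at most $C\zeta^4$. The derivatives to be estimated are joint cumulants of $S$ and $x_t$ under this probability. \hfill////

\medskip
Let $p$ be the conditional law of $X_0$ given $Y_0$. The initial law does not depend on $\theta$. Put
\[
\lambda_T(\eta)=\log\langle\one,M_T(\eta)p\rangle,\qquad \ell_T(\theta)=\lambda_T(\eta(\theta)).
\]
The next theorem extends Theorems~5.1 and 6.1 of \cite{F} to our coefficients.

\begin{thm}\label{filter}
The matrix $M_{s,t}(\eta(\theta))$ solves (\ref{zakai}) with coefficients $(Q^\theta,\mu^\theta)$, and its first two $\theta$-derivatives solve the differentiated equations. Given $Y_0$, the density of $Y$ on $[0,T]$ with respect to Wiener measure is $e^{\ell_T(\theta)}$. With $\rho_t=M_t(\eta(\theta))p$,
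\begin{equation}\label{estep}
E^\theta[X_T|\mathcal F^Y_T]=\frac{\rho_T}{\langle\one,\rho_T\rangle},\qquad
E^\theta[S_{0,T}|\mathcal F^Y_T]=\nabla\lambda_T(\eta(\theta)).
\end{equation}
Each component of the last vector equals $\langle\one,F_T\rangle/\langle\one,\rho_T\rangle$, where $F_0=0$ and $F$ solves the vector form of (\ref{zakai}) with an additional term. For $N^c,O^c,A^l,B^{ll'}$ this term is, respectively,
\[
\varphi_cq_c\rho_t^{i(c)}e_{j(c)}\dd t,\quad q_c\rho_t^{i(c)}e_{i(c)}\dd t,\quad
\sum_i\rho^i_te_i\langle\mu^l_i,\dd Y_t+\mu_i^\theta\dd t\rangle,\quad
\sum_i\rho_t^ie_i\langle\mu^l_i,\mu_i^{l'}\rangle\dd t,
\]
with the coefficients evaluated at $Y_t$.
\end{thm}
{\it Proof:} Under $P^0_y$ and given $Y$ and $X_0$, the history has $\nu$-density $\prod_c\varphi_c^{N^c}e^{-\varphi_cO^c}$. Multiplying by $\Lambda_T$ gives $e^{\langle\eta(\theta),S_{0,T}\rangle}$. The density of $Y$ and (\ref{estep}) follow from the Bayes formula.

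For the equations we use the factorization of robust filtering \cite{Cl}. Let $\mathcal E_t$ be the diagonal matrix of the values of $e^{\langle\eta,S_{s,t}\rangle}$ on the $k$ histories without jumps. Let $\Upsilon=\sum_ce^{\eta_c}q_ce_{j(c)}e_{i(c)}^\top$, where $\eta_c$ is the coordinate paired with $N^c$. Splitting a history at its last jump gives
\[
M_{s,t}=\mathcal E_t\Big(\Id+\int_s^t\mathcal E_u^{-1}\Upsilon(Y_u)M_{s,u}\dd u\Big).
\]
At $\eta=\eta(\theta)$ we have $\dd\mathcal E^{ii}=\mathcal E^{ii}(q^\theta_{ii}\dd t+\langle\mu_i^\theta,\dd Y\rangle)$, so the product rule gives (\ref{zakai}). The displayed identity can be differentiated pathwise in $\theta$ or $\eta$, and the derivatives of $\mathcal E$ are explicit. The product rule then gives the differentiated equations, and the equations for the partial derivatives $F=\partial_\eta M_tp$. The term $\mu_i^\theta\dd t$ comes from the covariation of $\Xi_i^l$ and $\rho^i$. \hfill////

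\medskip
For integers $s\le n$, $t\in[0,1]$ and a probability vector $v$, put
\[
f^{s,v}_n=\frac{M_{s,n}v}{\langle\one,M_{s,n}v\rangle},\qquad
g^{s,v}_{n,t}=\log\langle\one,M_{n,n+t}f_n^{s,v}\rangle .
\]
Let $\delta_n$ be the infimum over $\cK$ of the ratio of the smallest to the largest entry of $M_{n-1,n}$. The next proof passes from a function to its derivatives by interpolation, as Cheng~\cite[Proposition~2.4]{C} does with central differences.

\begin{lem}\label{forget}
For integers $s'\le s\le n$, probability vectors $v,v'$, and $\zeta=\zeta_{s'+1}+\dots+\zeta_{n+1}$,
\begin{multline*}
\|f_n^{s,v}-f_n^{s',v'}\|_{C^2(\cK)}+\sup_{t\in[0,1]}\|g_{n,t}^{s,v}-g_{n,t}^{s',v'}\|_{C^2(\cK)}\\
\le C\zeta^4\min\Big\{1,\ e^{C\zeta_{n+1}}\prod_{r=s+1}^n(1-\delta_r)^{1/2}\Big\}.
\end{multline*}
\end{lem}
{\it Proof:} Fix $\eta$ and let $h_r=M_{r,n}^\top\one$. Both vectors $f_n$ are laws at time $n$ of a Markov chain on the times $s,\dots,n$ whose transition probabilities from $i$ to $j$ are
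\[
\frac{(M_{r-1,r})_{ji}h_r^j}{h^i_{r-1}}\ge\delta_r\frac{h_r^j}{\langle\one,h_r\rangle}.
\]
Only the initial laws differ. By Doeblin's argument, the $\ell^1$ distance between the two vectors is at most $2\prod_{r=s+1}^n(1-\delta_r)$. The column sums of $M_{n,n+t}$ lie between $e^{-C\zeta_{n+1}}$ and $e^{C\zeta_{n+1}}$, so the two functions $g$ differ by at most $e^{2C\zeta_{n+1}}$ times this distance. By Lemma~\ref{bound}, all four functions have $C^4$ norm at most $C\zeta^4$. Now apply the Landau--Kolmogorov inequality $\|F\|_{C^2}^2\le C\|F\|_{C^0}\|F\|_{C^4}$ on $\cK$. \hfill////

\section{Identifiability under partial observations}
This section uses neither a parametric form nor ergodicity. Let $\cD$ be the class of $C^1$ functions on $\R^d$ whose distributional Laplacian is locally bounded. By mollification, $\cD$ is stable under composition with smooth maps, and It\^o's formula holds for $F(Y_t)$ when $F\in\cD$.

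We first consider a general linear equation
\begin{equation}\label{linear}
\dd M_t=D_0(Y_t)M_t\dd t+\sum_{a=1}^dD_a(Y_t)M_t\dd Y_t^a,\qquad M_0=\Id,
\end{equation}
with locally bounded Borel square matrices $D_0,\dots,D_d$. Its solution is invertible. A family of subspaces $R(y)$, with Borel orthogonal projections $\Pi(y)$, is called \emph{invariant} if $M_tR(y)\subset R(Y_t)$, $P^0_y$-a.s., for all $y$ and $t$. An invariant family is \emph{regular} if $\Pi\in\cD$. Its dimension is then constant, and the inclusion is an equality.

\begin{lem}\label{regular}
Every invariant family agrees a.e.\ with a regular invariant family. For any vector $b$, the family
\[
R_b(y)=\{v:\ \langle b,M_tv\rangle=0\text{ for all }t\ge0,\ P^0_y\text{-a.s.}\}
\]
is itself invariant and regular.
\end{lem}
{\it Proof:} Since $Y_t$ has a positive density, for each $y$ we have $\dim R(y)\le\dim R(y')$ for a.e.\ $y'$. So the dimension is maximal a.e. Start from a point $y$ where it is maximal.

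Write $M\cdot\Pi$ for the projection onto the range of $M\Pi$. This defines a smooth action of the invertible matrices on a compact Grassmannian. Put $\Pi_t=M_t\cdot\Pi(y)$, so that $\Pi_t=\Pi(Y_t)$ a.s.\ for each $t$. Since $(NM_t)\cdot\Pi(y)=N\cdot\Pi_t$, the It\^o coefficients of $\Pi_t$ are derivatives of $N\mapsto N\cdot\Pi_t$ at $\Id$ in the directions $D_0(Y_t),\dots,D_d(Y_t)$. For $\chi\in C_c^\infty$, the process $\chi(Y_t)\Pi_t$ therefore has bounded coefficients, uniformly in $y$. Taking expectations,
\[
|e^{t\Delta/2}(\chi\Pi)-\chi\Pi|\le Ct\quad\text{a.e.}
\]
Divide by $t$ and let $t\to0$ in the sense of distributions. We get $\Delta(\chi\Pi)\in L^\infty$, so $\chi\Pi$ has a $C^1$ version by elliptic regularity. Hence $\Pi$ has a version in $\cD$; call its range $\bar R$. For any starting point and $0<s<t$, the Markov property gives $M_tM_s^{-1}\bar R(Y_s)=\bar R(Y_t)$ a.s., because $Y_s$ and $Y_t$ have densities. Letting $s\to0$ shows that $\bar R$ is invariant.

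The family $R_b$ is Borel, being the kernel of $E^0_y\int_0^\infty e^{-t}b_tb_t^\top(1+|b_t|^2)^{-1}\dd t$, where $b_t=M_t^\top b$. It is invariant by the Markov property. Its regular version $\bar R_b$ is orthogonal to $b$ a.e., hence everywhere. Invariance then gives $\bar R_b(y)\subset R_b(y)$ for every $y$. Equality holds because $\bar R_b$ has the maximal dimension. \hfill////

\medskip
For a partition of the coordinates into $I$ and $J$, superscripts denote blocks. The graph of an $I\times J$ matrix $H$ is $\{v:v^I=Hv^J\}$.

\begin{lem}\label{graph}
Suppose $D_a^{JI}=0$ for $a\ge1$, and let $H\in\cD$. The graphs of $H(y)$ form an invariant family if and only if, a.e.,
\begin{gather}
\partial_aH+HD_a^{JJ}=D_a^{IJ}+D_a^{II}H\qquad(a\ge1),\label{first}\\
\tfrac12\Delta H+\sum_{a\ge1}\partial_aH\,D_a^{JJ}+HD_0^{JJ}+HD_0^{JI}H=D_0^{IJ}+D_0^{II}H.\label{second}
\end{gather}
If a regular invariant family is a graph only on an open set, the equations hold a.e.\ on that set.
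\end{lem}
{\it Proof:} Let $\Psi_a$ and $\Psi_0$ be the right sides minus the left sides. For $\rho_t=M_tv$ and $\xi_t=\rho_t^I-H(Y_t)\rho_t^J$, It\^o's formula gives
\[
\dd\xi=\big\{(D_0^{II}-HD_0^{JI})\xi+\Psi_0\rho^J\big\}\dd t+\sum_{a\ge1}\big\{D_a^{II}\xi+\Psi_a\rho^J\big\}\dd Y^a .
\]
If all $\Psi_a$ vanish, then $\xi_0=0$ implies $\xi\equiv0$. Conversely, under invariance $\xi\equiv0$ for all $v$ in the initial graph, and the corresponding vectors $\rho^J_t$ span $\R^J$. Hence $\Psi_a(Y_t)=0$ for a.e.\ $t$ and $a=0,\dots,d$, so $\Psi_a=0$ a.e. For the local statement, use $H=\Pi^{IJ}(\Pi^{JJ})^{-1}$ and stop $Y$ on leaving a ball. \hfill////

\medskip
For a vector field $b$, put $w[b]=e^U$ if $b=\nabla U$ for some $U\in\cD$ with $U(0)=0$, and put $w[b]=0$ otherwise. Then
\begin{equation}\label{scalar}
h\in\cD,\quad\nabla h=hb\ \text{ a.e.}\quad\Longrightarrow\quad h=h(0)w[b].
\end{equation}
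Indeed, locally $|\nabla h|\le C|h|$ a.e., and so everywhere. By Gronwall's inequality on segments, $h$ vanishes identically or nowhere. In the second case take $U=\log(h/h(0))$.

We write $w_{ij}=w[\mu_i-\mu_j]$ and call the states $i,j$ \emph{linked} if $w_{ij}\ne0$. This is an equivalence relation. We call a SHS \emph{minimal} if every invariant family for (\ref{zakai}) is a.e.\ $\{0\}$ or a.e.\ $\R^k$. This property can be tested by equations in finitely many constants.

\begin{thm}\label{test}
A SHS fails to be minimal if and only if there are a partition of the states into nonempty sets $I,J$ and constants $c_{ij}$ such that $H=[c_{ij}w_{ij}]_{i\in I,j\in J}$ satisfies, a.e.,
\begin{equation}\label{riccati}
\tfrac12\Delta H+\sum_a\partial_aH\,D_a^{JJ}+HQ^{JJ}+HQ^{JI}H=Q^{IJ}+Q^{II}H .
\end{equation}
\end{thm}
{\it Proof:} Such an $H$ satisfies (\ref{first}), so its graph is invariant by Lemma~\ref{graph}. Conversely, let $R$ be a nontrivial regular invariant family. Take \emph{any} partition for which $R(0)$ is a graph. On the open set where $R(y)$ is the graph of some $H(y)$, (\ref{first}) reads $\nabla H_{ij}=H_{ij}(\mu_i-\mu_j)$. By Gronwall's inequality, $H$ stays bounded along a ray from $0$ up to any first exit point from this set. By continuity $R$ is a graph at that point too, so there is no exit point. Now use (\ref{scalar}) and (\ref{second}). \hfill////

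\medskip
A \emph{gauge transformation} from $(Q,\mu)$ to $(Q',\mu')$ is an everywhere invertible $k\times k$ matrix function $G\in\cD$ such that, a.e.,
\begin{equation}\label{gauge}
\one^\top G=\one^\top,\quad D_a'G=GD_a+\partial_aG,\quad Q'G=GQ+\sum_a\partial_aG\,D_a+\tfrac12\Delta G .
\end{equation}
A constant permutation matrix, which relabels the states, is an example.

\begin{thm}\label{equiv}
Let $(Q,\mu)$ be minimal and let $(Q',\mu')$ be a SHS with $k'\le k$ states. Start both at $Y_0=y$, with laws $p$ and $p'$ for $X_0$. The laws of $(Y_t)_{t\ge0}$ coincide if and only if $k'=k$ and $p'=G(y)p$ for a gauge transformation $G$ from $(Q,\mu)$ to $(Q',\mu')$. In that case
\begin{equation}\label{entries}
G_{ij}=G_{ij}(0)\,w[\mu_i'-\mu_j],
\end{equation}
and $(Q',\mu')$ is determined by $(Q,\mu)$ and the $k(k-1)$ free entries of $G(0)$.
\end{thm}
{\it Proof:} Apply the lemmas to the direct sum of the two equations (\ref{zakai}), with $b=(\one,-\one)$. By Theorem~\ref{filter}, the laws coincide exactly when $(p,p')\in R_b(y)$.

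Suppose this holds. The projection of $R_b$ on the first factor and the family $\{v:(v,0)\in R_b\}$ both satisfy $M_tR(z)=R(Y_t)$, $P_z^0$-a.s., for every $z$. Each therefore has constant dimension, which is $0$ or $k$ by minimality. The first contains $p$ at $y$, so it is $\R^k$. The second is orthogonal to $\one$, so it is $\{0\}$. Thus $k\le\dim R_b\le k'$. It follows that $k'=k$ and that $R_b=\{(v,Gv)\}$ for an invertible $G\in\cD$. Orthogonality to $b$ and Lemma~\ref{graph} give (\ref{gauge}).

Conversely, (\ref{gauge}) and Lemma~\ref{graph} give $M'_tG(y)=G(Y_t)M_t$, and hence
\begin{equation}\label{same}
\langle\one,M_t'G(y)p\rangle=\langle\one,M_tp\rangle .
\end{equation}

Formula (\ref{entries}) follows from (\ref{scalar}). Finally, $F=G^{-1}$ satisfies $\partial_aF=D_aF-FD'_a$ and $\one^\top F=\one^\top$. So $D'_a=\mathrm{diag}(\one^\top D_aF)$, and $F$ solves a closed first order equation. By Gronwall's inequality $F(0)$ determines $F$, and with it $\mu'$ and $Q'$. \hfill////

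\medskip
We also need the linearized statement. Given a locally bounded perturbation $(\dot Q,\dot\mu)$, consider (\ref{linear}) with the coefficients and solution
\[
\begin{pmatrix}Q&0\\ \dot Q&Q\end{pmatrix},\quad
\begin{pmatrix}D_a&0\\ \dot D_a&D_a\end{pmatrix};\qquad
\begin{pmatrix}M_t&0\\ \dot M_t&M_t\end{pmatrix}.
\]
We call the perturbation \emph{invisible} if there are a point $y$, a probability vector $p$ with positive entries and a vector $\dot p$ such that
\begin{equation}\label{invisible}
\langle\one,\dot M_tp+M_t\dot p\rangle=0\quad\text{for all }t\ge0,\quad P^0_y\text{-a.s.}
\end{equation}

\begin{thm}\label{tangent}
For constants $c_{ij}$, let $K$ be the matrix with zero column sums and $K_{ij}=c_{ij}w_{ij}$ for $i\neq j$. The perturbation
\begin{equation}\label{inf}
\dot\mu_j=\nabla K_{jj},\qquad\dot Q=KQ-QK+\sum_a\partial_aK\,D_a+\tfrac12\Delta K
\end{equation}
is invisible. If the system is minimal, every invisible perturbation has this form.
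\end{thm}
{\it Proof:} Let $K\in\cD$. By Lemma~\ref{graph}, the family $\{(v,Kv)\}$ is invariant if and only if $\dot D_a=\partial_aK+KD_a-D_aK$ and the formula for $\dot Q$ holds. By (\ref{scalar}), the first condition says that $K_{ij}=c_{ij}w_{ij}$ for $i\ne j$ and $\dot\mu_j=\nabla K_{jj}$. If moreover $\one^\top K=0$, then (\ref{invisible}) holds with $\dot p=K(y)p$.

Conversely, (\ref{invisible}) says that $(p,\dot p)\in R_b(y)$ for $b=(0,\one)$. As in the previous proof, minimality shows that $R_b$ projects onto the first factor and that $\{v:(0,v)\in R_b\}=\{0\}$. So $R_b=\{(v,Kv)\}$ with $K\in\cD$ and $\one^\top K=0$. \hfill////

\begin{cor}\label{rigid}
Assume one of the following.
\begin{enumerate}
\item[(a)] No two distinct states are linked, and the arrows $i\to j$ for which $q_{ji}$ is not a.e.\ zero form a strongly connected graph on the states.
\item[(b)] The $\mu_i$ are distinct polynomial vector fields and $Q$ has polynomial growth. The arrows $i\to j$ such that $e^{\delta|y|}q_{ji}(y)\to\infty$ as $|y|\to\infty$, for every $\delta>0$, form a strongly connected graph on the states.
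\end{enumerate}
Then the system is minimal, every gauge transformation from it is a permutation, and every invisible perturbation is zero. In case (b), the last two claims refer to polynomial $\mu'$ and $\dot\mu$.
\end{cor}
{\it Proof:} (a) In Theorem~\ref{test} we must have $H=0$. Then $Q^{IJ}=0$, which contradicts connectedness. By (\ref{entries}), two nonzero entries in one row of $G$ would link two states. Since $G$ is invertible with unit column sums, it is a permutation. In Theorem~\ref{tangent} we have $K=0$.

(b) For distinct linked states, $U_{ij}=\log w_{ij}$ is a nonconstant polynomial. On almost every ray from $0$, each $U_{ij}$ therefore tends to $+\infty$ or $-\infty$ at least linearly.

Suppose $R$ is a nontrivial regular invariant family. By the proof of Theorem~\ref{test}, each partition for which $R(0)$ is a graph gives a solution of (\ref{riccati}). Choose a ray as above on which these finitely many equations hold at almost every point. Order the states so that, within each class of linked states, $i$ comes after $j$ exactly when $U_{ij}\to-\infty$ on the ray. Let $J$ be the set of pivots of the reduced echelon basis of $R(0)$ for this order. Then $H_{ij}\ne0$ only if $i$ is linked to $j$ and comes after it. So $H$, $\nabla H$ and $\Delta H$ decay exponentially along the ray. By (\ref{riccati}), so does $Q^{IJ}$, outside a null set. This contradicts the assumption on the rates, and the system is minimal.

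Exponentials of distinct polynomials vanishing at $0$ are linearly independent over the polynomials, because one term dominates on a generic ray. Applied to $\sum_iG_{ij}=1$ and (\ref{entries}), this shows that each $\mu_j$ equals some $\mu'_i$. The $\mu_j$ are distinct, so after relabelling $\mu'=\mu$, and the same independence gives $G=\Id$. If $\dot\mu$ in (\ref{inf}) is polynomial, then so is $K_{jj}=-\sum_{i\ne j}c_{ij}w_{ij}$, which forces $K=0$. \hfill////

\begin{rem}\label{ex}\upshape
Two states are not linked if $\mu_i-\mu_j$ has nonzero curl or has no continuous version. For $d=1$ and smooth drifts, on the other hand, all states are linked. Take $k=2$, $h(y)=2+\sin y$ and, for $|s|\le1/10$,
\[
\mu_1=\frac{-s\cos y}{1-sh},\quad\mu_2=\frac{\cos y}{h},\quad q_{12}=1-sh,\quad q_{21}=1+sh-\frac{s\sin y}{2(1-sh)} .
\]
The matrix $G=\left(\begin{smallmatrix}1-sh&0\\ sh&1\end{smallmatrix}\right)$ is a gauge transformation from the system with $s=0$ to this one. By (\ref{same}), if $X_0=e_2$ then the law of $Y$ does not depend on $s$. The system with $s=0$ is minimal: a nonzero solution of (\ref{riccati}) would give $-\frac c2\sin y=1-c^2h^2$ for a constant $c$, and $H=0$ is not a solution.

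The lower bound on the rates in (b) cannot be dropped. Take $\mu_1=1$, $\mu_2=-1$, $q_{21}=\varphi/(1+e^{2y})$ and $q_{12}=e^{2y}q_{21}$. Then $H=e^{2y}$ solves (\ref{riccati}) with $I=\{1\}$. If $p$ is proportional to $(e^{2Y_0},1)$, then $Y$ is the diffusion with drift $\tanh y$ for every $\varphi>0$; compare \cite{RP}.
\end{rem}

\section{The likelihood under long observations}
We return to the family (\ref{family}). Let $\theta_*$ be the true parameter, $\eta_*=\eta(\theta_*)$, and $P$ the true law, with an arbitrary initial distribution. We assume the following.
\begin{enumerate}
\item[(A1)] The parameter set $\Theta$ is compact and contains $\theta_*$ in its interior. The map $(\varphi,\psi)$ is $C^2$ near $\Theta$, one-to-one on $\Theta$, and has an injective derivative at $\theta_*$. The $\mu^l$ are linearly independent, and so are the $q_c$ with any given $(i(c),j(c))$. The channels form a strongly connected graph on the states.
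\item[(A2)] The $q_c$ and $\mu^l_i$ are invariant under translation by a closed subgroup $\Gamma$ of $\R^d$, possibly $\{0\}$. At $\theta_*$, the process $(X,Y\bmod\Gamma)$, with transition function $P_t$, has an invariant law $\pi$ under which all $q_c$ and $|\mu^l_i|$ have moments of every order, and
\[
\beta(t):=\int\|P_t(z,\cdot)-\pi\|_{\rm TV}\,\pi(\dd z)=O(t^{-r})\quad\text{for every }r .
\]
\end{enumerate}
Neither condition involves the filter. The choice $\Gamma=\R^d$ covers hidden Markov models, and a lattice covers periodic coefficients.

Under (A1), for any starting point and $t>0$, all entries of $M_t$ are positive with positive probability. To see this, take a walk along channels that contains a subwalk from $i$ to $j$ for every pair $(i,j)$, and assign consecutive subintervals of $[0,t]$ to its steps. With positive probability, $Y$ spends positive time in $\{q_c>0\}$ during each interval assigned to $c$.

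Apply this on $[0,1/2]$ and recall that $M_{1/2,1}$ has a positive diagonal. It follows that $P_1(z,\cdot)$, and hence $\pi$, is equivalent to the product of counting measure and Haar measure.

\begin{lem}\label{erg}
Assume (A1). Condition (A2) holds if the $q_c,\mu_i^l$ are $\Gamma$-invariant and $\R^d/\Gamma$ is compact. It holds with $\Gamma=\{0\}$ if they have polynomial growth and, for some $\gamma>0$, $\langle y,\mu_i^{\theta_*}(y)\rangle\le-\gamma|y|$ for all $i$ and large $|y|$.
\end{lem}
{\it Proof:} As $s\to0$, locally uniformly in $y$, we have $\Lambda_s\to1$ in $P^0_y$-probability, and the probability of a jump before $s$ tends to $0$. So the law of $Z_s$ started at $(e_i,y)$ is close in total variation to $\delta_{e_i}\otimes\mathcal N(y,s\Id)$. Since $P_{1-s}$ does not increase this distance, $z\mapsto P_1(z,\cdot)$ is continuous in total variation. These laws are mutually equivalent, so their pairwise overlap is bounded below on compact sets.

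Take $V=1$ in the first case and $V=\exp(\gamma\sqrt{1+|y|^2})$ in the second. The generator satisfies $\mathcal LV\le-c V+C$ with $c>0$. By Harris' theorem \cite[Theorem~1.5]{HMS}, this inequality and uniform overlap on the sublevel sets of $V$ give an invariant law with $\|P_t(z,\cdot)-\pi\|_{\rm TV}\le CV(z)e^{-c't}$ for some $c'>0$. The Lyapunov inequality also gives $\int V\dd\pi<\infty$. \hfill////

\medskip
Let $\tilde P$ be the two-sided stationary law of the history, of $Y\bmod\Gamma$ and of the increments of $Y$. Let $\mathcal G_t$ be generated by the last two up to time $t$. The next proof follows the infinite past method of \cite{DMR}.

\begin{thm}\label{limit}
Assume (A1) and (A2). There is a deterministic convex $C^2$ function $\lambda$ such that $\lambda_T/T\to\lambda$ in $C^2$ on compact sets, $P$-a.s. With $\ell=\lambda\circ\eta$ and $\cI=-\nabla^2\ell(\theta_*)$,
\begin{equation}\label{clt}
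T^{-1/2}\nabla\ell_T(\theta_*)\to\mathcal N(0,\cI)\quad\text{in law}.
\end{equation}
These limits are the same for every initial distribution, and for every probability vector used in place of $p$. Moreover,
\begin{equation}\label{info}
\cI=\tilde E\int_0^1(\partial_\theta\hat\mu_t^{\theta})^\top\partial_\theta\hat\mu_t^{\theta}\Big|_{\theta=\theta_*}\dd t,
\end{equation}
where $\hat\mu^\theta_t$ is the mean of $\mu^\theta(\cdot,Y_t)$ under the filter with parameter $\theta$ started at time $-\infty$.
\end{thm}
{\it Proof:} {\it The stationary filter.} Under $\tilde P$, (A2) and the Burkholder--Davis--Gundy inequality give $\tilde E|\Xi^l_i(t)-\Xi_i^l(s)|^r\le C_r|t-s|^{r/2}$ for $|t-s|\le1$ and $r\ge2$. By Kolmogorov's criterion, $\zeta_1$ has moments of every order.

Choose $\delta\in(0,1)$ with $\alpha=\tilde P(\delta_1\ge\delta)>0$, and call $n$ good if $\delta_n\ge\delta$. Among $b^2$ consecutive integers, select $b$ that are spaced $b$ apart. The probability that none of them is good is at most $(1-\alpha)^b+b\beta(b-1)$. Take $b=\lfloor m^{1/3}\rfloor$ and use $b$ disjoint such stretches. Outside an event of probability $O(m^{-r})$ for every $r$, we obtain
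\[
\prod_{n=-m+1}^0(1-\delta_n)\le(1-\delta)^b,\qquad\zeta_1\le\sqrt b .
\]
Hence the bound of Lemma~\ref{forget} with $(s',s,n)=(-m-1,-m,0)$ decays faster than any power of $m$ in every $L^r$.

Let $v=\one/k$. As $s\to-\infty$, the functions $f_n^{s,v}$ and $g^{s,v}_{n,t}$ therefore converge to stationary limits $\tilde f_n$ and $\tilde g_{n,t}$. The convergence is in $C^2(\cK)$ uniformly in $t$, both a.s.\ and in every $L^r$, with $L^1$ error $O((n-s)^{-2})$. The vector $\tilde f_{n+1}$ is proportional to $M_{n,n+1}\tilde f_n$, and $\tilde g_{n,t}=\log\langle\one,M_{n,n+t}\tilde f_n\rangle$. Since the errors are summable, $\tilde P$-a.s.\ in $C^2(\cK)$,
\begin{equation}\label{sum}
\log\langle\one,M_{1,T}v\rangle=\sum_{n=1}^{\lfloor T\rfloor-1}\tilde g_{n,1}+o(\sqrt T).
\end{equation}
Here the last incomplete interval is $o(\sqrt T)$ by the Borel--Cantelli lemma. The ergodic theorem in $C^2(\cK)$ shows that (\ref{sum}) divided by $T$ tends to $\lambda=\tilde E\tilde g_{0,1}$.

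{\it The score.} By Theorem~\ref{filter}, $\tilde E[X_0|\mathcal G_0,X_{-m}]=f_0^{-m,X_{-m}}(\eta_*)$. Condition on $\mathcal G_0$ and let $m\to\infty$, using Lemma~\ref{forget}. We get $\tilde E[X_0|\mathcal G_0]=\tilde f_0(\eta_*)$. Put
\[
L_t(\theta)=\langle\one,M_t(\eta(\theta))\tilde f_0(\eta(\theta))\rangle .
\]
Given $\mathcal G_0$, the future of $Y$ then has density process $L_t(\theta_*)$ with respect to Wiener measure.

Since $\one^\top Q^\theta=0$, we have $L_0=1$ and $\dd L_t=L_t\langle\hat\mu_t^\theta,\dd Y_t\rangle$. By Theorem~\ref{filter} this equation may be differentiated twice in $\theta$. So, at $\theta_*$, the processes
\[
\nabla L/L=\nabla\log L,\qquad\nabla^2L/L=\nabla^2\log L+\nabla\log L\,(\nabla\log L)^\top
\]
are $\tilde P$-local martingales starting from $0$. They are martingales on $[0,1]$ by the moment bounds for $\tilde g_{0,t}$. The second shows that $\cI$ is the covariance of $\nabla\log L_1(\theta_*)$. The quadratic variation of the first then gives (\ref{info}).

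The $\theta$-gradients at $\theta_*$ of the summands in (\ref{sum}) are thus stationary ergodic martingale differences with covariance $\cI$. By the martingale central limit theorem \cite[Theorem~3.2]{HH}, their sum divided by $\sqrt T$ converges stably to $\mathcal N(0,\cI)$. In particular, it has this limit under any law absolutely continuous with respect to $\tilde P$.

{\it The initial distribution.} Since $P_1(z,\cdot)\ll\pi$, the $P$-law of the path after time $1$ is absolutely continuous with respect to its $\tilde P$-law. So both limit theorems for the left side of (\ref{sum}) hold under $P$. For the same reason, $P$-a.s.,
\[
\sum_{r\le n}\zeta_r=O(n),\qquad\zeta_n=o(n),\qquad\frac1n\sum_{r\le n}\delta_r\to\tilde E\delta_1>0,
\]
where the sums start at $r=1$. Hence the bound of Lemma~\ref{forget} with $(s',s)=(0,1)$ decays exponentially in $n$. Consequently $\lambda_T-\log\langle\one,M_{1,T}v\rangle$ stays bounded in $C^2(\cK)$, and both limits pass to $\lambda_T$. Finally, each $\lambda_T$ is convex, being the logarithm of a Laplace transform. \hfill////

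\medskip
Taylor's formula now gives local asymptotic normality:
\begin{equation}\label{lan}
\ell_T(\theta_*+u/\sqrt T)-\ell_T(\theta_*)=\langle u,T^{-1/2}\nabla\ell_T(\theta_*)\rangle-\tfrac12\langle u,\cI u\rangle+o_P(1).
\end{equation}
We call $\theta$ \emph{equivalent} to $\theta_*$ if the two systems give the same law of $Y$ for some common starting point and some laws $p',p$ of $X_0$. We call a direction $u$ invisible if the perturbation $(\partial_uQ^\theta,\partial_u\mu^\theta)$ at $\theta_*$ is invisible.

\begin{thm}\label{kernel}
Assume (A1) and (A2).
\begin{enumerate}
\item $\ell(\theta)\le\ell(\theta_*)$, with equality if and only if $\theta$ is equivalent to $\theta_*$. If the true system is minimal, equality holds if and only if a gauge transformation carries it to $(Q^\theta,\mu^\theta)$.
\item $\cI u=0$ if and only if $u$ is invisible. If the true system is minimal, this holds if and only if $(\partial_uQ^\theta,\partial_u\mu^\theta)$ at $\theta_*$ has the form (\ref{inf}).
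\end{enumerate}
\end{thm}
{\it Proof:} 1. The ratio $L_t(\theta)/L_t(\theta_*)$ is a $\tilde P$-martingale with mean one. At an integer time $n$, its logarithm has mean $n(\ell(\theta)-\ell(\theta_*))$. Jensen's inequality gives $\ell(\theta)\le\ell(\theta_*)$. In case of equality the ratio equals one at integer times, hence at all times. Fix a typical past. The conditional law of $Y$ is equivalent to Wiener measure on bounded time intervals, so $\theta$ is equivalent to $\theta_*$ with $p=\tilde f_0(\eta_*)$ and $p'=\tilde f_0(\eta(\theta))$. For a minimal system, Theorem~\ref{equiv} then gives a gauge transformation.

Conversely, either equivalence or (\ref{same}) provides a point $y$, a probability vector $p$ and a real vector $p'$ with
\[
\langle\one,M_t(\eta_*)p\rangle=\langle\one,M_t(\eta(\theta))p'\rangle\le\max_i|p'_i|\,\langle\one,M_t(\eta(\theta))\one\rangle .
\]
Theorem~\ref{limit}, for the initial law $p\otimes\delta_y$, gives $\ell(\theta_*)\le\ell(\theta)$.

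2. If $\cI u=0$, the martingale $\partial_u\log L_t(\theta_*)$ vanishes identically. For a typical past, this is (\ref{invisible}) with $p=\tilde f_0(\eta_*)$ and $\dot p=\partial_u(\tilde f_0\circ\eta)(\theta_*)$. The entries of $p$ are positive on $\{\delta_0>0\}$, an event of positive probability.

Conversely, suppose (\ref{invisible}) holds and take the initial law $p\otimes\delta_y$. Since $M_T$ is nonnegative,
\[
|\partial_u\ell_T(\theta_*)|=\frac{|\langle\one,M_T\dot p\rangle|}{\langle\one,M_Tp\rangle}\le\max_i\frac{|\dot p_i|}{p_i}.
\]
By (\ref{clt}), $\langle u,\cI u\rangle=0$. The last assertion is Theorem~\ref{tangent}. \hfill////

\section{The EM algorithm}
The log likelihood of the complete data, channels included, is $\langle\eta(\theta),S_{0,T}\rangle$ up to a term free of $\theta$. By (\ref{estep}), the EM iteration is $\theta_{n+1}=\Phi_T(\theta_n)$, where
\[
\Phi_T(\theta)\in\mathrm{argmax}_{\theta'\in\Theta}\langle\eta(\theta'),\nabla\lambda_T(\eta(\theta))\rangle .
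\]
The E-step uses the filters of Theorem~\ref{filter}. With at most one channel for each pair of states, this is the algorithm of \cite{F}.

Put $m_c=\int q_c(y)\langle x,e_{i(c)}\rangle\pi(\dd x,\dd y)>0$. The information under complete observations is
\[
\cJ=\Big\{\sum_cm_c\frac{\nabla\varphi_c\nabla\varphi_c^\top}{\varphi_c}+\int(\partial_\theta\mu^\theta)^\top\partial_\theta\mu^\theta\dd\pi\Big\}\Big|_{\theta=\theta_*},
\]
which is positive definite by (A1). We use the norm $|u|_\cJ=\langle u,\cJ u\rangle^{1/2}$. Let $\kappa$ be the largest eigenvalue of $\Id-\cJ^{-1}\cI$. The role of this matrix in EM is classical \cite{DLR,L}, and local geometric convergence for discrete-time hidden Markov models is studied in \cite{YBW}.

\begin{thm}\label{main}
Assume (A1) and (A2), and let the initial distribution be arbitrary.
\begin{enumerate}
\item Almost surely, $\Phi_T$ is uniquely defined and $C^1$ on a fixed neighborhood of $\theta_*$ for all large $T$, and $\partial_\theta\Phi_T(\theta_*)\to\Id-\cJ^{-1}\cI$. We have $0\le\kappa\le1$, and
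\[
\kappa<1\iff\cI\text{ is nonsingular}\iff\text{no direction }u\ne0\text{ is invisible}.
\]
For a minimal true system, these hold if and only if no $u\ne0$ gives a perturbation of the form (\ref{inf}).
\item Suppose $\kappa<\kappa'<1$. There is a deterministic closed ball $\cB\subset\Theta$ around $\theta_*$ such that, a.s.\ for all large $T$, $\ell_T$ has a unique maximizer $\hat\theta_T$ in $\cB$, and
\[
|\theta_n-\hat\theta_T|_\cJ\le(\kappa')^n|\theta_0-\hat\theta_T|_\cJ\qquad\text{for all }\theta_0\in\cB,\ n\ge0 .
\]
Moreover, $\hat\theta_T\to\theta_*$ a.s., and
\begin{equation}\label{efficient}
\sqrt T(\hat\theta_T-\theta_*)=\cI^{-1}T^{-1/2}\nabla\ell_T(\theta_*)+o_P(1)\to\mathcal N(0,\cI^{-1})\quad\text{in law}.
\end{equation}
Both limits also hold for $\theta_{n_T}$ if $\theta_0\in\cB$ and $n_T\ge\log T/\log(1/\kappa')$.
\item Suppose in addition that no other point of $\Theta$ is equivalent to $\theta_*$. Then there is a deterministic $h>0$ such that the following holds a.s.\ for all large $T$. The point $\hat\theta_T$ is the unique global MLE. For every finite subset of $\Theta$ having a point within distance $h$ of $\theta_*$, the maximizers of $\ell_T$ on that subset lie in $\cB$.
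\end{enumerate}
\end{thm}
{\it Proof:} 1. Let $s_*=\tilde ES_{0,1}$. For a stationary start, the ergodic theorem gives $S_{0,n}/n\to s_*$ in $L^1$. Conditioning on $\mathcal F_n^Y$ and using (\ref{estep}) and Theorem~\ref{limit}, we get $\nabla\lambda(\eta_*)=s_*$.

We have $\tilde EO^c=m_c$, $\tilde EN^c=\varphi_c(\theta_*)m_c$ and $\tilde EA^l=\int\langle\mu^l,\mu^{\theta_*}\rangle\dd\pi$. With $r_c=\varphi_c(\theta)/\varphi_c(\theta_*)$, it follows that
\[
\langle\eta(\theta)-\eta_*,s_*\rangle=-\sum_cm_c\varphi_c(\theta_*)(r_c-1-\log r_c)-\frac12\int|\mu^\theta-\mu^{\theta_*}|^2\dd\pi .
\]
By (A1), this function is maximized only at $\theta_*$, where its Hessian is $-\cJ$. By compactness, the maximizers of $\langle\eta(\cdot),s\rangle$ tend to $\theta_*$ as $s\to s_*$. By the implicit function theorem, for $s$ near $s_*$ the maximizer $\vartheta(s)$ is unique and $C^1$, and $\partial_s\vartheta(s_*)=\cJ^{-1}\dot\eta^\top$, where $\dot\eta=\partial_\theta\eta(\theta_*)$.

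By Theorem~\ref{limit}, on a fixed neighborhood of $\theta_*$ we eventually have $\Phi_T=\vartheta\circ(T^{-1}\nabla\lambda_T)\circ\eta$. This converges in $C^1$ to $\Phi=\vartheta\circ\nabla\lambda\circ\eta$, and $\Phi(\theta_*)=\theta_*$. The chain rule for $\ell=\lambda\circ\eta$ gives
\[
-\cI=\dot\eta^\top\nabla^2\lambda(\eta_*)\dot\eta-\cJ .
\]
Hence $\partial_\theta\Phi(\theta_*)=\Id-\cJ^{-1}\cI$, and $0\le\cI\le\cJ$ because $\lambda$ is convex. The derivative is self-adjoint and nonnegative for the $\cJ$ inner product, so its norm is $\kappa\in[0,1]$. The equivalences follow from Theorem~\ref{kernel}.

2. Choose a $\cJ$-ball $\cB$ of radius $r$, inside this neighborhood and the interior of $\Theta$, on which $\|\partial_\theta\Phi\|_\cJ<\kappa'$ and $\nabla^2\ell$ is negative definite. For large $T$, the same holds for $\Phi_T$ and $\ell_T$, and $|\Phi_T(\theta_*)-\theta_*|_\cJ\le(1-\kappa')r$. So $\Phi_T$ is a $\kappa'$-contraction of $\cB$ into itself.

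Let $\hat\theta_T$ be its fixed point. The first order condition of the M-step at this point is $\nabla\ell_T(\hat\theta_T)=0$. By strict concavity, $\hat\theta_T$ is the unique maximizer of $\ell_T$ in $\cB$. Also,
\[
|\hat\theta_T-\theta_*|_\cJ\le\frac{|\Phi_T(\theta_*)-\theta_*|_\cJ}{1-\kappa'}\to0 .
\]
Expanding $\nabla\ell_T(\hat\theta_T)=0$ around $\theta_*$ and using Theorem~\ref{limit} gives (\ref{efficient}). Finally, $|\theta_{n_T}-\hat\theta_T|_\cJ\le2r/T$.

3. By Theorem~\ref{kernel} and compactness, $\sup_{\Theta\setminus\cB}\ell<\ell(\theta_*)$. Choose $h$ so that the minimum of $\ell$ on the closed $h$-ball around $\theta_*$ exceeds this supremum. By uniform convergence, the same inequality holds for $\ell_T$ when $T$ is large. Both claims follow. \hfill////

\medskip
By (\ref{lan}), (\ref{efficient}) and Le Cam's third lemma, $\hat\theta_T$ and $\theta_{n_T}$ are regular and efficient in the sense of the convolution theorem. Part~1 shows that no constant smaller than $\kappa$ can be a Lipschitz constant of $\Phi_T$ near $\theta_*$ for large $T$.

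\begin{cor}\label{final}
Assume (A1) and (A2). Suppose that the true system satisfies (a) of Corollary~\ref{rigid}, or that it satisfies (b) and all $\mu^l_i$ are polynomial. Then $\cI$ is nonsingular, $\kappa<1$, and part~2 of Theorem~\ref{main} applies. Part~3 also applies if no other point of $\Theta$ gives a relabelling of the true system.
\end{cor}
{\it Proof:} By Corollary~\ref{rigid}, an invisible direction $u$ gives the zero perturbation, so $u=0$ by (A1). By the same corollary and Theorem~\ref{equiv}, every parameter equivalent to $\theta_*$ gives a relabelling. \hfill////

\begin{rem}\upshape
Take a constant irreducible $Q$ and a parametrization satisfying (A1). By Lemma~\ref{erg}, Corollary~\ref{final} covers families of constant drifts, as in \cite{DZ,El}, and families of Ornstein--Uhlenbeck drifts $b_i-a_iy$ with $a_i>0$, whenever the true drifts are distinct.

The case $\kappa=1$ does occur under (A1) and (A2). Take the system with $s=0$ in Remark~\ref{ex}. Use the two channels $2\pm\sin y$ in each direction and the drifts $\psi_1\cos y$ and $\psi_2\cos y/(2+\sin y)$, with all six coefficients free. The derivative in $s$ is then a nonzero invisible direction.

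We do not claim that the algorithm reaches the MLE from every starting value. For systems that are not minimal, Theorem~\ref{main} remains valid, but we have not reduced its conditions to the explicit forms (\ref{gauge}) and (\ref{inf}).
\end{rem}

\end{document}
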